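\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Alog}{\ensuremath{\mathcal{A}log}}
\newcommand{\Slog}{\ensuremath{\mathcal{S}log^+}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\def\st{\medskip\noindent}

\title{The Price of Eliminating Sets from ASP Based Languages without a Built-in Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gelfond and Zhang's languages \Alog{} and \Slog{} add sets to Answer Set
Prolog (ASP) under a strong and a weak form of the Vicious Circle
Principle. We ask what it costs to replace a set atom by a macro, that is,
by a fixed program with variables which is correct in every
non-disjunctive context. Macros may guess and do arithmetic, but have no
built-in order on the $n$ objects of the domain. For the atom comparing
the sizes of two sets we determine the least total size of the answer sets
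of a macro. In ASP, even with disjunction, it is $n!/2^{\Theta(n)}$ without
function symbols and $(\log n)^{n\pm o(n)}$ with them. Expressing the weak
reading of the atom in \Alog{} costs $2^{n\pm o(n)}$ without disjunction,
whereas with disjunction one answer set of polynomial size is enough. The
lower bounds come from showing that a correct macro must destroy most
symmetries of its input.
\end{abstract}

\section{Introduction}

This paper studies the set constructs of \Alog{} and \Slog{}, two
extensions of ASP defined in \cite{GZ16}. The languages share their syntax
and differ in their form of the Vicious Circle Principle (VCP). Under the
strong VCP of \Alog{}, a set can be used only after all its members have
been established. Under the weak VCP of \Slog{}, it suffices to establish
enough members to guarantee the condition being tested.

Two informal claims are made in \cite{GZ16}. One is that set atoms give more
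elaboration tolerant representations than plain ASP. The other is that
\Slog{} is more powerful than \Alog{}. Yet ground cardinality conditions
are routinely compiled into ordinary rules, so it is not obvious what is
gained in either case. The following examples suggest where to look.

\begin{example}\label{ex1}
Let $q$ list the required classes, let $p$ list the classes credited to a
student, and let $h$ say that the student may graduate. The graduation
rule of \cite{GZ16} is $h\leftarrow C_\subseteq$, where
\[ C_\subseteq \quad\mbox{is}\quad \{X:q(X)\}\subseteq\{X:p(X)\}. \]
An ASP programmer may try to replace it by
\begin{verbatim}
missing :- q(X), not p(X).
h :- not missing.
\end{verbatim}
This works if $p$ and $q$ are given by facts. Suppose, however, that
graduates are automatically credited with class $a$:
\begin{verbatim}
q(a).      p(a) :- h.
\end{verbatim}
With the set atom, both languages give the single answer set $\{q(a)\}$.
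The replacement also gives the self-supporting answer set
$\{q(a),p(a),h\}$.

A correct replacement guesses a linear order of the classes and checks
them one after another. With $n$ classes, it turns one answer set into
$n!$ answer sets.
\end{example}

\begin{example}\label{ex2}
A more lenient school only counts classes. Its rule is
$h\leftarrow C_\le$, where
\[ C_\le \quad\mbox{is}\quad card\{X:q(X)\}\le card\{X:p(X)\}. \]
Add to this rule
\begin{verbatim}
q(a).      p(b).      p(a) :- h.
\end{verbatim}
In \Slog{} the atom $p(b)$ justifies $h$, and $\{q(a),p(a),p(b),h\}$ is an
answer set. In \Alog{} the program is inconsistent. An \Alog{} programmer
who wants the first behavior can guess a set of classes and count only
those. This turns one answer set into $2^n$.
\end{example}

Is the guessing in these examples necessary, and how much of it? We study
the question for \emph{macros}: fixed programs with variables which can
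replace the rule in every non-disjunctive context. As in the examples, the
objects are mere names, with no built-in order. This assumption matters,
since with a built-in order there is nothing to guess.

The table gives our answer for $C_\le$. Its entries are the worst-case
total size of the answer sets of the best macros, on facts about $n$
objects. ``Free'' means a one-to-one correspondence of answer sets and
polynomial size.

\begin{center}
\begin{tabular}{l@{\quad}c@{\quad}c}
\hline
language of the macro & strong VCP & weak VCP\\
\hline
ASP without function symbols & $n!/2^{\Theta(n)}$ & $n!/2^{\Theta(n)}$\\
ASP with function symbols & $(\log n)^{n\pm o(n)}$ & $(\log n)^{n\pm o(n)}$\\
\Alog{} without disjunction & free & $2^{n\pm o(n)}$\\
\Alog{} with disjunction & free & free\\
\Slog{} without disjunction & free & free\\
\hline
\end{tabular}
\end{center}

\noindent
The first two rows hold with or without disjunction, and also for
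$C_\subseteq$. In the first row the constant in the exponent depends on the
macro and can be made arbitrarily large. To obtain the table we
\begin{itemize}
\item Bound the number of symmetries of an answer set of an ASP macro
  (Theorem~\ref{th1}). Under the strong VCP the bound holds for every set
  atom over set names $\{\bar X:p(\bar X)\}$, on facts which make the atom
  true and mention all the objects.
\item Show that a non-disjunctive \Alog{} macro for the weak reading of
  $C_\le$ cannot do essentially better than the guess of
  Example~\ref{ex2} (Theorem~\ref{th2}).
\item Construct macros meeting these bounds for all atoms formed from unary
  predicates by $\subset$, $\subseteq$, $=$ and $card$
  (Theorem~\ref{th3}).
\end{itemize}

\section{Syntax and Semantics of Macros}

\subsection{Syntax}

A \emph{domain} is a finite non-empty set $D$ of object constants, and
$n=|D|$. Terms over $D$ are built from these constants, natural numbers,
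and the function symbols of the program (possibly of arity $0$). The
signature is sorted. Arithmetic and order are available on numbers, and
$=$ and $\neq$ on all terms. Nothing else distinguishes the objects. In
particular, aggregates are invariant under permutations of $D$. Every
program over $D$ tacitly contains the facts $obj(c)$ for $c\in D$, and $obj$
occurs in no other head. We omit these facts when listing sets of literals.

We wish to replace a rule
\begin{equation}\label{rule}
h\leftarrow C,
\end{equation}
where $C$ is a ground set atom whose set names have the form
$\{\bar X:p(\bar X)\}$. The predicates of $C$ are called \emph{input
predicates}, and their arguments are objects. A \emph{database} is a set of
ground input atoms. It is \emph{full} if it contains all such atoms over $D$.

\begin{definition}[Macro]
A \emph{macro} is a finite set of finite rules without object constants,
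which is \emph{safe}: every free non-numerical variable of a rule occurs in
a positive regular body literal other than a comparison. Its predicates
other than $h$, $obj$ and the input predicates are \emph{auxiliary}. A macro
is \emph{function-free} if its only function symbols of positive arity are
arithmetic.
\end{definition}

An \emph{ASP macro} has no set atoms. It may use disjunction, constraints
and both negations. An \emph{\Alog{} macro} may in addition use set atoms and
set introduction rules. A \emph{host} is a ground program without
disjunction, set atoms or auxiliary predicates. Our lower bounds need only
hosts consisting of facts and rules $l\leftarrow h$.

\subsection{Semantics}

We recall the reducts of \cite{GZ16} with respect to a set $A$ of literals.
A set introduction rule for a predicate $p$ becomes a constraint if its head
is not true in $A$. Otherwise it becomes the rules
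$p(\bar t)\leftarrow body$ for $p(\bar t)\in A$. Next, rules with a set atom
that is not true in $A$ are deleted. In \Alog{}, each remaining set atom is
replaced by the union of all instances $cond(\bar t)\subseteq A$ of the
conditions of its set names.

In \Slog{}, the atom is instead replaced by the union of the coordinates of
one of its \emph{minimal supports}. This is a coordinatewise minimal vector
$(W_i)$ of subsets of $A$ such that the atom is true whenever each of its set
names is evaluated in a set $V_i$ with $W_i\subseteq V_i\subseteq A$. In both
languages, $A$ is an answer set if it is an answer set of a program so
obtained. For an ASP or \Alog{} program $\Pi$, we write $\Pi^A$ for the
positive program which results from these steps followed by the usual
reduct for $not$.

Rule (\ref{rule}) thus has two \emph{readings}. Let $C$ be true in a database
$F$. Under the \emph{strong reading} the only \emph{support} of $C$ in $F$ is
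$F$. Under the \emph{weak reading} the supports are the unions of the
coordinates of minimal supports. If $C$ is not true in $F$, it has no
supports. With respect to a set with input part $F$, rule (\ref{rule}) is
replaced by $h\leftarrow W$ for a support $W$, or deleted if there is none.

\begin{definition}[Implementation]
A macro $M$ \emph{implements} $C$ under a given reading if, for every domain
$D$ and every host $H$ over $D$, deleting the auxiliary literals from the
answer sets of $H\cup M$ yields exactly the answer sets of
$H\cup\{h\leftarrow C\}$. It does so \emph{faithfully} if this deletion is
always one-to-one.
\end{definition}

\begin{definition}[Price]
By $\mu_M(n)$ we denote the largest number of answer sets of $F\cup M$, for a
database $F$ over $n$ objects. By $\sigma_M(n)$ we denote the largest sum of
the sizes of these answer sets. Both may be infinite.
\end{definition}

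Clearly $\mu_M\le\sigma_M$, and $F\cup\{h\leftarrow C\}$ has one answer set.

\begin{example}[Strong VCP in \Slog{}]
For each input predicate $p$ take a new predicate $p'$ and the rule
$p'(\bar X)\leftarrow p(\bar X)$, and add $p'\subseteq p$ to the body of
(\ref{rule}). In an \Slog{} answer set, $p'$ is a copy of $p$. The only
minimal support of $p'\subseteq p$ then consists of $\emptyset$ and the set of
all true $p$-atoms. Every reduct of the modified rule is therefore the
\Alog{} reduct of (\ref{rule}), and \Slog{} implements the strong reading
faithfully.
\end{example}

The \emph{width} $w(A)\ge1$ of an answer set $A$ is the largest number of
distinct objects in one of its literals. If $M$ is function-free, the width
is bounded by a constant. Let $v$ be the largest number of variables in a
rule of $M$, and put
\[ k(A)=(v+1)\,w(A). \]
By safety, a ground instance of a rule whose positive regular body literals
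lie in $A$ mentions at most $v\,w(A)$ objects.

Permutations of $D$ act on terms, literals and rules. We write $\Aut(A)$ for
the group of those which map $A$ onto itself. A macro has no object
constants, so $\Aut(F)$ permutes the answer sets of $F\cup M$. Logarithms are
to base $2$, and $e$ is Euler's number.

\section{Elimination of Set Atoms -- Macros in ASP}

The macro of Example~\ref{ex1} leaves no symmetry in its answer sets. We show
that no ASP macro can leave much. We need the following fact, which is
proved in the Appendix.

\begin{lemma}[Interchangeable Rows]\label{rows}
Let $m\ge16$ be an integer, and let $G\le\Sym(D)$ have more than $(2m)^n$
elements. Then there are $d\ge1$ and distinct objects $c_{ij}$
$(1\le i\le m$, $1\le j\le d)$ with the following property. For every even
permutation $\pi$ of $\{1,\dots,m\}$, the group $G$ contains the permutation
which sends each $c_{ij}$ to $c_{\pi(i)j}$ and fixes all other objects.
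\end{lemma}

We call $c_{i1},\dots,c_{id}$ the $i$-th \emph{row}. If an answer set has more
rows than a rule can mention, then a further row can be added without the
macro noticing it.

\begin{theorem}\label{th1}
Let an ASP macro $M$ implement a set atom $C$ under the strong reading. Let
$F$ be a database in which $C$ is true and all $n$ objects occur. Then every
answer set $A$ of $F\cup M$ satisfies
\[ |\Aut(A)|\le(2m)^n,\quad\mbox{where } m=\max(16,\,k(A)+2). \]
The same holds under the weak reading if $C$ is $C_\subseteq$ or $C_\le$ and
$F$ is full.
\end{theorem}

\begin{proof}
Since $F$ is a host, the non-auxiliary part of $A$ is $F\cup\{h\}$. Suppose
the bound fails, and take $m$ rows for $\Aut(A)$. Let $D^+$ be $D$ with a row
$m+1$ of new objects. Each injection
$\iota:\{1,\dots,m\}\to\{1,\dots,m+1\}$ induces an injection $D\to D^+$, which
sends $c_{ij}$ to $c_{\iota(i)j}$ and fixes the other objects. Put
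\[ A^+=\bigcup_\iota\iota(A),\qquad F^+=\bigcup_\iota\iota(F). \]
For every literal $l$ over $D$ and every $\iota$,
\begin{equation}\label{stretch}
\iota(l)\in A^+ \iff l\in A.
\end{equation}
Indeed, suppose $\iota(l)=\iota'(l')$ with $l'\in A$. Then $l$ is obtained
from $l'$ by an injective renaming of at most $m-2$ rows. This renaming
extends to an even permutation of the rows, so $l\in A$. The converse is
trivial.

By (\ref{stretch}), $A^+$ is consistent. It also satisfies $M$ over $D^+$. A
ground instance whose positive body lies in $A^+$ mentions at most $k(A)$
objects, so it is the image under some $\iota$ of an instance over $D$. That
instance is satisfied by $A$, and (\ref{stretch}) applies. Moreover,
(\ref{stretch}) gives $\iota(M^A)\subseteq M^{A^+}$ for every $\iota$.

Consider the following host over $D^+$:
\[ H=F\cup\{l\leftarrow h : l\in F^+\}. \]
The set $A^+$ satisfies $H\cup M$, and we claim that it is an answer set. Let
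$B\subseteq A^+$ be a model of $H\cup M^{A^+}$. If $\iota(F)\subseteq B$, then
$\iota^{-1}(B)$ is a model of $F\cup M^A$. It is contained in $A$ by
(\ref{stretch}), and hence equals $A$. Thus
\[ \iota(F)\subseteq B \quad\mbox{implies}\quad \iota(A)\subseteq B. \]
Taking the inclusion for $\iota$, we get $h\in B$. The host then gives
$F^+\subseteq B$, so the implication applies to every $\iota$, and $B=A^+$.

Since $M$ implements $C$, the set $F^+\cup\{h\}$ is an answer set of
$H\cup\{h\leftarrow C\}$. But every support of $C$ in $F^+$ mentions a new
object. Under the strong reading this is because all objects of $D$ occur in
$F$. Under the weak reading $F^+$ is full, and the only support is
$\{p(c):c\in D^+\}$. So $F$ is a smaller model of the reduct, a
contradiction.\qed
\end{proof}

\begin{corollary}\label{cor1}
Let an ASP macro $M$ implement $C_\subseteq$ or $C_\le$ under either reading.
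Then $\sigma_M(n)\ge(\log n)^{n-o(n)}$. If $M$ is function-free, then
$\mu_M(n)\ge n!/c^n$ for a constant $c$ depending on $M$.
\end{corollary}

\begin{proof}
Let $F$ be full, so that $\Aut(F)=\Sym(D)$. Let $A$ be an answer set of
$F\cup M$, of width $w$. By Theorem~\ref{th1}, the orbit of $A$ contains at
least
\[ n!/(2m)^n\ge\bigl(n/(2em)\bigr)^n \]
answer sets, where $m=O(w)$. This proves the second claim. It also proves the
first when $w\le n\log\log n/\log n$. For larger $w$, permute the objects of a
literal of $A$ which has $w$ of them. This gives $w!\ge(\log n)^{n-o(n)}$
distinct literals, each belonging to some answer set.\qed
\end{proof}

Solvers avoid this price by supplying an order on constants. For
function-free macros without disjunction, nothing much more symmetric than an
order can serve instead. We model built-in relations by a set $K$ of
function-free facts over the auxiliary predicates.

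\begin{proposition}[Built-in Relations]
For every function-free ASP macro $M$ without disjunction there is a constant
$c$ with the following property. If $M\cup K$ faithfully implements
$C_\subseteq$ or $C_\le$, under either reading, for the hosts over one domain
$D$, then $|\Aut(K)|\le c^n$.
\end{proposition}

\begin{proof}
Let $F$ be full, and let $A$ be the unique answer set of $F\cup K\cup M$. The
group $\Aut(K)$ preserves $A$, and also the stage at which each literal is
derived from $F\cup K\cup M^A$. Let $m=\max(16,k(A)+2)$, which is bounded in
terms of $M$. If $|\Aut(K)|>(2m)^n$, take $m$ rows for $\Aut(K)$. Let $F_0$
consist of the atoms of $F$ which avoid row $1$.

Every $l\in A$ which avoids row $1$ is derivable from $F_0\cup K\cup M^A$, by
induction on its stage. Indeed, if the rule deriving $l$ mentions row $1$, we
apply a $3$-cycle of row $1$ and two rows which the rule does not mention. The
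new rule derives $l$ at the same stage and avoids row $1$.

In particular, $h$ is so derivable. Hence $A$ is an answer set of
$H\cup K\cup M$ for $H=F_0\cup\{l\leftarrow h:l\in F\}$. But $F\cup\{h\}$ is not
an answer set of $H\cup\{h\leftarrow C\}$.\qed
\end{proof}

\section{Weak VCP in Terms of Strong VCP -- Macros in \Alog{}}

The proof of Theorem~\ref{th1} does not apply to \Alog{} macros, because a set
name does notice a new row. A reduct of \Alog{} can require that all members
of a set be derived. Several rules together can require that some member be
derived. Without disjunction, however, a symmetric reduct cannot require that
\emph{enough} members be derived.

\begin{theorem}\label{th2}
Let an \Alog{} macro $M$ without disjunction implement $C_\le$ under the weak
reading. Then $\sigma_M(n)\ge2^{n-o(n)}$. If $M$ is function-free, then
$\mu_M(n)\ge2^{n-o(n)}$.
\end{theorem}

The \emph{classes} of a group $G\le\Sym(D)$ are the orbits of the subgroup
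generated by the $3$-cycles in $G$. A transitive group generated by $3$-cycles
is the alternating group, so $\Alt(Y)\le G$ for every class $Y$. The next
lemma is proved in the Appendix.

\begin{lemma}[Small Classes]\label{small}
Let $G$ have index at most $4^n$ in $\Sym(D)$, and let $z$ objects lie in
classes of size at most $s$. Then
$\bigl(\lfloor z/s\rfloor/(2e)\bigr)^z\le16^n$. In particular, $s=o(n)$ implies
$z=o(n)$, uniformly in $G$.
\end{lemma}

Fix $Q\subseteq D$ of size $t=\lfloor n/2\rfloor$, and let
$F=\{p(c):c\in D\}\cup\{q(c):c\in Q\}$. For $P\subseteq D$ define the host
\[ H_P=\{q(c):c\in Q\}\cup\{p(c):c\in P\}\cup\{p(c)\leftarrow h:c\in D\}. \]
The supports of $C_\le$ in $F$ are the sets of $t$ atoms formed by $p$. So
$F\cup\{h\}$ is an answer set of $H_P\cup\{h\leftarrow C_\le\}$ iff $|P|\ge t$.

Say that an answer set $A$ of $F\cup M$ \emph{accepts} $P$ if it is an answer
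set of $H_P\cup M$. Every model of $F$ satisfies $H_P$, so an answer set of
$H_P\cup M$ which contains $F$ is an answer set of $F\cup M$. Consequently,
\begin{equation}\label{accept}
\mbox{some answer set of $F\cup M$ accepts $P$}\iff|P|\ge t.
\end{equation}

\begin{lemma}\label{game}
Let $A$ accept a set $P$ of size $t$, let $Y$ be a class of $\Aut(A)$, and let
$k\ge k(A)$. Then $|Y\cap P|\le2k$ or $|Y\setminus P|\le2k$.
\end{lemma}

\begin{proof}
Let $R$ consist of the rules of $(H_\emptyset\cup M)^A$ with non-empty head and
body contained in $A$. For $P'\subseteq D$, let $L(P')$ be the least model of
$R\cup\{p(c):c\in P'\}$. If $h\in L(P')$, then $F\subseteq L(P')$ and so
$L(P')=A$. Thus $A$ accepts $P'$ iff $h\in L(P')$.

The group $\Aut(A)$ maps $R$ onto itself. For $\rho\in R$, choose a ground rule
from which $\rho$ was obtained. Let $X_\rho$ be the set of objects in that rule
and in the head of $\rho$. Then $|X_\rho|\le k$. The body of $\rho$ is determined
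by the chosen rule and by $A$. Hence every element of $\Aut(A)$ which fixes
$X_\rho$ pointwise maps the body of $\rho$ onto itself.

Suppose the lemma fails, and obtain $P'$ from $P$ by deleting one element of
$Y\cap P$. Call $g\in\Alt(Y)$ \emph{good on} $X\subseteq D$ if
\[ x\in P\iff g(x)\in P' \qquad\mbox{for all }x\in X. \]
Outside $Y$ this holds automatically. Each of $Y\cap P$, $Y\setminus P$,
$Y\cap P'$ and $Y\setminus P'$ has at least $2k$ elements. Also, every injection
between two subsets of $Y$ of size at most $2k$ extends to an even permutation
of $Y$. So, if $g$ is good on $X$ and $|X|,|X'|\le k$, then
\begin{itemize}
\item[(a)] some $g'\in\Alt(Y)$ agrees with $g$ on $X$ and is good on $X'$;
\item[(b)] some $g'\in\Alt(Y)$ agrees with $g$ on $X$ and is good on
  $g'^{-1}(X')$.
\end{itemize}

We claim that if $l\in L(P)$ and $g$ is good on the objects of $l$, then
$g(l)\in L(P')$. We use induction on the possibly transfinite stage at which
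$l$ is derived. For a fact $p(c)$ with $c\in P$ the claim is immediate.
Otherwise $l$ is the head of some $\rho\in R$ whose body was derived earlier. By
(a) we may assume that $g$ is good on $X_\rho$.

Let $l'$ be a body literal of the rule $g(\rho)\in R$. By (b), some $g'$ agrees
with $g$ on $X_\rho$ and is good on the objects of $g'^{-1}(l')$. Since
$g'^{-1}g$ fixes $X_\rho$ pointwise, $g'^{-1}(l')$ belongs to the body of $\rho$.
By induction, $l'\in L(P')$. Hence the head $g(l)$ of $g(\rho)$ is in $L(P')$,
which proves the claim.

Taking $l=h$, we see that $A$ accepts $P'$, contrary to (\ref{accept}).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th2}]
Suppose some answer set of $F\cup M$ has a literal with $w>n/\sqrt{\log n}$
objects. At least half of them lie in $Q$, or at least half lie outside $Q$.
Permuting those gives $\sigma_M(n)\ge\lceil w/2\rceil!\ge2^n$ for large $n$. For
function-free $M$ and large $n$, this case does not occur.

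We may therefore take $k=(v+1)\lceil n/\sqrt{\log n}\,\rceil$ in
Lemma~\ref{game}, for all answer sets at once. It remains to show that there
are at least $2^{n-o(n)}$ of them, and we may assume that there are at most
$2^n$. For each answer set $A$, the group $\Aut(A)$ then has index at most
$2^n$ in $\Aut(F)$, and hence at most $4^n$ in $\Sym(D)$.

Put $s=\lceil\sqrt{kn}\,\rceil$, so that $k=o(s)$ and $s=o(n)$. Call a class of
$\Aut(A)$ \emph{large} if it has more than $s$ elements. There are at most $n/s$
large classes. By Lemma~\ref{small}, they cover all but $z=o(n)$ objects. By
Lemma~\ref{game}, every set of size $t$ accepted by $A$ differs from a union of
large classes in at most $z+2kn/s=o(n)$ objects. The number of such sets is at
most
\[ 2^{n/s}\sum_{i\le z+2kn/s}\binom ni=2^{o(n)}. \]
By (\ref{accept}), each of the $\binom nt\ge2^n/(n+1)$ sets of size $t$ is
accepted by some answer set. The bound follows.\qed
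\end{proof}

\section{Macros Meeting the Bounds}

Let $p$ and $q$ be distinct unary predicates, and abbreviate
$card\{X:p(X)\}$ by $card\;p$. A set atom is \emph{basic} if, up to the names of
the predicates, it is one of
\[ q\subset p,\quad q\subseteq p,\quad q=p,\quad
   card\;p\odot card\;q,\quad card\;p\odot j, \]
where $\odot$ is an arithmetic relation and $j$ is a natural number.

\begin{theorem}\label{th3}
Every basic atom, under either reading, is implemented by each of the
following:
\begin{enumerate}
\item a non-disjunctive ASP macro with $\sigma_M(n)\le(\log n)^n\,2^{O(n)}$;
\item for every $c>1$, a function-free non-disjunctive ASP macro with
  $\sigma_M(n)=O(n!/c^n)$;
\item a function-free non-disjunctive \Alog{} macro with
  $\sigma_M(n)\le2^n\,n^{O(1)}$;
\item a faithful function-free disjunctive \Alog{} macro with
  $\sigma_M(n)\le n^{O(1)}$.
\end{enumerate}
\end{theorem}

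The four macros differ only in the way they count. We begin with what they
have in common.

\subsection{A Criterion of Correctness}

Our macros have the form $M=M_0\cup M_1$. The heads of $M_0$ contain only
regular auxiliary atoms, and $h$ does not occur in $M_0$. The rules of $M_1$
have head $h$ and regular bodies without $h$.

Let $E$ be an answer set of $F\cup M_0$. A set $B\subseteq F$ \emph{forces $h$ in
$E$} if every model $E'$ of $M_0^E$ with $B\subseteq E'\subseteq E$ contains the
body of a rule of $M_1^E$. This property is preserved when $B$ grows.

\begin{lemma}\label{crit}
Suppose that for every domain and every database $F$:
\begin{itemize}
\item[(i)] $F\cup M_0$ has an answer set, and if $C$ is true in $F$, then $F$
  forces $h$ in every such answer set;
\item[(ii)] a set $B\subseteq F$ forces $h$ in some answer set of $F\cup M_0$
  iff it contains a support of $C$ in $F$.
\end{itemize}
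Then $M$ implements $C$. If $F\cup M_0$ always has exactly one answer set, the
implementation is faithful.
\end{lemma}

\begin{proof}
Let $H$ be a host, and let $A$ be a consistent set of non-auxiliary literals
with input part $F$. Let $E$ consist of $F$ and auxiliary literals. By a
\emph{rival} of $A$ we mean a model $B\subsetneq A$ of $H^A$. We claim that
$A\cup E$ is an answer set of $H\cup M$ iff
\begin{itemize}
\item[(a)] $E$ is an answer set of $F\cup M_0$;
\item[(b)] $A$ satisfies $H$ and $h\leftarrow C$;
\item[(c)] for every rival $B$, we have $h\notin B$ and $B\cap F$ forces $h$ in
  $E$.
\end{itemize}

Suppose $A\cup E$ is an answer set. A model $E'\subsetneq E$ of $F\cup M_0^E$
would give the smaller model $A\cup E'$ of the reduct, so (a) holds. Then (b)
follows from (i). Let $B$ be a rival. If $h\in B$, then $B$ together with the
auxiliary part of $E$ is a smaller model of the reduct. If some $E'$ shows that
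$B\cap F$ does not force $h$, then $B$ together with the auxiliary part of $E'$ is
such a model. So (c) holds.

Conversely, assume (a)--(c). If a body of $M_1$ holds in $E$, then $F$ forces
$h$ by (a). Hence $C$ is true in $F$ by (ii), and $h\in A$ by (b). So $A\cup E$
satisfies $H\cup M$. Take a model of the reduct inside $A\cup E$. By (c) its
non-auxiliary part is not a rival, so that part is $A$. By (a) the model is
$A\cup E$. This proves the claim.

Since $H$ is not disjunctive, $A$ has a least rival if it has any. By (i) and
(ii), some $E$ therefore satisfies (a) and (c) iff either there are no rivals,
or all rivals omit $h$ and contain a common support. Together with (b), this
says exactly that $A$ is an answer set of $H\cup\{h\leftarrow C\}$. The
statement on faithfulness follows from (a).\qed
\end{proof}

\subsection{Reduction to Counting}

In the programs below $I,J,N,S,T,U$ are numerical variables. A rule containing
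\texttt{u} stands for three rules, one for each $u\in\{p,q,pq\}$. The program
$M_0$ contains
\begin{verbatim}
nq(X)   :- obj(X), not q(X).
pq(X)   :- p(X), not nq(X).
is_u(I) :- ge_u(I), not ge_u(I+1).
no_u(I) :- num(I), not is_u(I).
\end{verbatim}
and a \emph{counter}, which defines $num$ and $ge_u$. For $B\subseteq F$, let
$p^B$ and $q^B$ be the extensions of $p$ and $q$ in $B$, and put
$pq^B=p^B\cap q^F$. In each counter, $num$ holds of exactly $0,\dots,n$, and is
derived in the reduct without using input atoms.

For an answer set $E$ of $F\cup M_0$ and a set $B\subseteq F$, consider the
following properties, each for all $u$ and $J$ at once.
\begin{description}
\item[(K1)] $ge_u(J)\in E$ iff $J\le|u^F|$.
\item[(K2)] Some model of $M_0^E$ between $B$ and $E$ contains $ge_u(J)$ only if
  $J\le|u^B|$.
\item[(K3)] Every such model contains $ge_u(J)$ whenever $J\le|u^B|$.
\end{description}

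The program $M_1$ consists of the rule
\[
\begin{array}{ll}
h\leftarrow & ge_p(\alpha),\ ge_q(\beta),\ ge_{pq}(\gamma),\ \varphi,\
  num(S),\ num(T),\ num(U),\\
 & not\ no_p(S),\ not\ no_q(T),\ not\ no_{pq}(U),
\end{array}
\]
whose parameters under the weak reading are as follows.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
$C$ & $\varphi$ & $(\alpha,\beta,\gamma)$\\
\hline
$q\subseteq p$ & $U=T$ & $(0,0,T)$\\
$q\subset p$ & $U=T,\ T<S$ & $(T+1,0,T)$\\
$q=p$ & $U=T,\ T=S$ & $(S,T,0)$\\
$card\;p=card\;q$ & $S=T$ & $(S,T,0)$\\
$card\;p\ge card\;q$ & $S\ge T$ & $(T,0,0)$\\
$card\;p>card\;q$ & $S>T$ & $(T+1,0,0)$\\
$card\;p\le card\;q$ & $S\le T$ & $(0,S,0)$\\
$card\;p<card\;q$ & $S<T$ & $(0,S+1,0)$\\
\hline
\end{tabular}
\end{center}
For $\neq$ we take two rules, those for $>$ and $<$. For $card\;p\odot j$ we
replace $T$ by $j$ in $\varphi$ and $\alpha$, and put $\beta=0$. (The predicate $q$
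is then auxiliary and empty.) Under the strong reading we keep $\varphi$ and
always use $(S,T,0)$.

By (K1), the instances which survive in $M_1^E$ have $S=|p^F|$, $T=|q^F|$ and
$U=|pq^F|$, apart from those with an underivable $num$ atom. For these values,
$B$ contains a support iff, for one of the rules,
\begin{equation}\label{table}
\varphi \mbox{ holds},\quad |p^B|\ge\alpha,\quad |q^B|\ge\beta,\quad
|pq^B|\ge\gamma.
\end{equation}
For the strong reading this is clear. For the weak reading, $B$ contains a
support iff $C$ holds of all pairs $P,Q$ with $p^B\subseteq P\subseteq p^F$ and
$q^B\subseteq Q\subseteq q^F$. For $\subseteq$ and $\subset$ this compares $q^F$
with $p^B$. For the equalities it means that $C$ is true in $F$ and $B=F$. For
the other relations it compares the endpoints of the intervals $[\,|p^B|,S\,]$
and $[\,|q^B|,T\,]$, the latter being $[j,j]$ for $card\;p\odot j$. These are the
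conditions in the table.

Thus the hypotheses of Lemma~\ref{crit} hold as soon as $F\cup M_0$ is
consistent and (K1)--(K3) hold.

\subsection{The Counters}

We now prove the four parts of Theorem~\ref{th3}.

\st{\bf ASP with Function Symbols.}
The macro guesses a coloring of the objects and, within each color, builds all
lists without repetitions. The answer sets of the rules
\begin{verbatim}
col(1).
col(I+1) :- col(I), not last(I).
last(I)  :- col(I), not col(I+1).
in(X,I)  :- obj(X), col(I), not out(X,I).
out(X,I) :- in(X,J), col(I), I != J.
used(I)  :- in(X,I).
:- col(I), not used(I).
\end{verbatim}
correspond to the surjections of $D$ onto sets $\{1,\dots,L\}$. We add the
following positive rules, in which $u$ also takes the value $obj$.
\begin{verbatim}
new(X,nil)    :- obj(X).
new(Y,f(X,Z)) :- list_obj(I,f(X,Z),N), new(Y,Z), X != Y.
list_u(I,nil,0)      :- col(I).
list_u(I,f(X,Z),N+1) :- list_u(I,Z,N), new(X,Z), in(X,I), u(X).
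tot_u(0,0).
tot_u(I+1,J+N) :- tot_u(I,J), list_u(I+1,Z,N).
ge_u(J) :- tot_u(I,J).
num(J)  :- ge_obj(J).
\end{verbatim}
From a coloring and a set of $u$-atoms, they derive $list_u(I,Z,N)$ exactly when
$I$ is a color and $Z$ lists $N$ distinct objects of color $I$ satisfying $u$.
So they derive $ge_u(J)$ exactly when there are at least $J$ such atoms in all.
This gives (K1)--(K3). Finally we restrict the coloring:
\begin{verbatim}
pow(1,2).
pow(I+1,2*J) :- pow(I,J), col(I+1).
:- pow(I,J), last(I), num(J).
:- pow(I,J), col(I+1), not num(J).
:- list_obj(I,Z,N+1), last(J), not num(N*J+1).
\end{verbatim}
The constraints say that $2^{L-1}\le n<2^L$ and that no color has more than
$\lceil n/L\rceil$ objects. Such colorings exist, and there are at most $L^n$ of
them. Each answer set has at most $n^{n/L+O(1)}\le2^n\,n^{O(1)}$ atoms. This
proves part~1.

\st{\bf ASP without Function Symbols.}
Fix an integer $b>ec$. Add the condition $N\le b$ to the second rule for
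$list_u$, and replace the last group of rules by
\begin{verbatim}
:- list_obj(I,Z,b+1).
:- col(I+1), not num(I*b+1).
\end{verbatim}
Now each color has at most $b$ objects and $L=\lceil n/b\rceil$. Lists have
bounded length, so \texttt{f} can be eliminated by using separate predicates
for each length. There are at most $\lceil n/b\rceil^n\le e^b(n/b)^n$ answer
sets, each of polynomial size. Since $n!\ge(n/e)^n$, part~2 follows.

\st{\bf \Alog{} without Disjunction.}
Here the macro guesses one set of objects.
\begin{verbatim}
num(I) :- card{X : obj(X)} >= I.
s(X)  :- obj(X), not ns(X).
ns(X) :- obj(X), not s(X).
ge_u(0).
ge_u(J) :- card{X : u(X)} >= J.
ge_u(J) :- card{X : u(X), s(X)} >= J.
\end{verbatim}
For each $s\subseteq D$ the program $F\cup M_0$ has one answer set, of polynomial
size. Property (K1) is clear and gives condition (i) of Lemma~\ref{crit}. A rule
of the reduct with head $ge_u(J)$ has at least $J$ distinct $u$-atoms in its
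body. So (K2) holds, which gives the ``only if'' half of (ii).

For the other half, let $W$ be a support. If $W=F$, use (i). Otherwise the
table shows that $W$ contains atoms of only one predicate. Choose for $s$ the set
of objects of $W$. For each $u$, either $u^W=\emptyset$ or $s\cap u^F=u^W$. So
(K3) holds for $B=W$ in this answer set, and $W$ forces $h$ by (\ref{table}).
This proves part~3.

\st{\bf \Alog{} with Disjunction.}
The last counter uses the pigeonhole principle. It derives $ge_u(J)$ if every
attempt to put the derived objects into different places among $2,\dots,J$
fails.
\begin{verbatim}
num(I)   :- card{X : obj(X)} >= I.
few_u(J) :- num(J), card{X : u(X)} < J.
at_u(J,X,J) :- u(X), num(J), not few_u(J).
stay_u(J,X,I) or at_u(J,X,I-1) :- at_u(J,X,I), I > 1.
ge_u(0).
ge_u(J) :- at_u(J,X,1).
ge_u(J) :- stay_u(J,X,I), stay_u(J,Y,I), X != Y.
at_u(J,X,I)   :- ge_u(J), obj(X), num(I).
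stay_u(J,X,I) :- ge_u(J), obj(X), num(I).
\end{verbatim}
The atoms formed by $num$ and $few_u$ are determined by $F$. The remaining rules
for different pairs $u,J$ do not interact. For $J>|u^F|$ they derive nothing.
For $J=0$ they derive $ge_u(0)$ and all the heads of the last two rules.

Let $1\le J\le|u^F|$, and consider a model of the reduct with at least $J$ atoms
formed by $u$. Each of their objects reaches place $1$ or stays at one of the
$J-1$ other places. So the model contains $ge_u(J)$, and with it all the heads
of the last two rules for $J$. It follows that $F\cup M_0$ has exactly one answer
set, that its size is polynomial, and that (K1) and (K3) hold.

If $|u^B|<J\le|u^F|$, give the objects $x\in u^B$ distinct places
$i(x)\in\{2,\dots,J\}$. The atoms $stay_u(J,x,i(x))$ and $at_u(J,x,I)$ for
$i(x)\le I\le J$ then satisfy the rules for $u,J$ without $ge_u(J)$. Keeping the
atoms of $E$ for the other pairs, we get (K2). This proves part~4 and completes
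the proof of Theorem~\ref{th3}.\qed

\section{Related Work}

The languages, and the graduation example, are due to Gelfond and Zhang
\cite{GZ14,GZ16}. They show that \Slog{} agrees with the semantics of
\cite{SP07} on the common syntax. Comparing languages by local replacement of
constructs goes back to Felleisen \cite{Fel91} and, in ASP, to Janhunen's
polynomial, faithful and modular translations \cite{Jan06}.

Most translations of aggregates work on ground programs. Alviano and Leone
\cite{AL15} compile the strong reading, in linear size, into programs with
stratified aggregates. Cardinality rules can be normalized with small overhead
\cite{BJ13}, and non-convex aggregates can be reduced to monotone ones with the
help of disjunction \cite{AFG15}. A ground translation is free to enumerate the
elements of a set, so our lower bounds do not apply to it. The closest work we
know is on non-ground normalization \cite{PFSF13,BJW19}. It gives encodings
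which rely on an order or enumeration of terms supplied by the system. We are
not aware of earlier bounds on the number of answer sets needed when no such
order is given.

Several of our tools are borrowed. The disjunctive counter uses the saturation
technique of Eiter and Gottlob \cite{EG95}. That a unique solution inherits the
symmetries of its input is basic to the study of implicit definability
\cite{Kol90}. The induction in Lemma~\ref{game} is a pebble game argument; see
\cite{KV95} for Datalog and \cite{AD17} for symmetric circuits. Those methods
already rule out \emph{faithful} function-free macros without disjunction in
Corollary~\ref{cor1} and Theorem~\ref{th2}. Lower bounds for symmetric circuits
usually fix the group in advance, for instance the full symmetric group
\cite{AD17} or a nested one \cite{Pago26}. A macro which guesses chooses its own
group, and so we have to deal with all groups of sufficiently large order.

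Permutation groups of large order are known to have large alternating
composition factors \cite{BCP82,Mar02}, and Pago \cite{Pago23} applies this fact
to circuits. Lemma~\ref{rows} is a statement of the same kind, in a form which
controls the action on all points. The proof of Lemma~\ref{small} adapts
Bochert's classical argument (see \cite{DM96}).

\section{Conclusion}

We have given the two informal claims of \cite{GZ16} a precise sense in which
they are true. For macros without a built-in order on objects, we:
\begin{itemize}
\item Showed that replacing $C_\subseteq$ or $C_\le$ by function-free ASP rules
  takes $n!/2^{\Theta(n)}$ answer sets. Every such macro can be improved by an
  exponential factor, but none improves on guessing an order by more than an
  exponential factor.
\item Showed that function symbols lower the total size to
  $(\log n)^{n\pm o(n)}$, and no further.
\item Showed that the two forms of VCP are not on an equal footing. The weak form
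  expresses the strong one faithfully. For $C_\le$, the converse costs
  $2^{n\pm o(n)}$ without disjunction and is free with it.
\end{itemize}
These bounds concern the number and size of answer sets, and not the time needed
to find one. Our constructions cover basic atoms and non-disjunctive hosts. The
lower bounds remain valid for any larger class of hosts, but we have not
determined the price of the weak reading when hosts may be disjunctive.

\appendix
\section*{Appendix: Proofs of the Lemmas on Permutation Groups}

We use the theorem of Praeger and Saxl \cite{PS80}: a primitive group of degree
$r$ which does not contain $\Alt(r)$ has order less than $4^r$. We also use two
textbook facts about $\Alt(r)$ and $\Sym(r)$ for $r>6$ \cite{DM96}. Their
non-trivial normal subgroups contain $\Alt(r)$, which is its own commutator
subgroup. Their automorphisms are conjugations by elements of $\Sym(r)$.

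Finally, let $R$ be the set of points moved by both of two permutations $g$ and
$g'$, and suppose that $g(R)$ and $g'(R)$ are disjoint from $R$. Following each
point through the product shows that
\begin{equation}\label{comm}
g\,g'g^{-1}g'^{-1}=\prod_{x\in R}\bigl(x\ \ g(x)\ \ g'(x)\bigr).
\end{equation}

\begin{proof}[of Lemma~\ref{rows}]
Put $\phi(s)=m^{s-1}2^{s-\sqrt s}$. Then $1\le\phi(s)\le(2m)^s$ and
$\phi(s)\phi(s')\le\phi(s+s')$. Let $\Phi(G)$ be the product of $\phi(|\Delta|)$
over the orbits $\Delta$ of $G$. By assumption, $|G|>\Phi(G)$. Replace $G$ by a
minimal subgroup satisfying this inequality. It is not the trivial group.

\st\emph{Step 1: every non-trivial orbit consists of many small blocks.}
For each orbit $\Delta$ with more than one point, choose an invariant partition
into $r=r_\Delta\ge2$ blocks which $G$ permutes primitively. Let $b$ be the size of
the blocks, and let $K_\Delta$ be the kernel of this action. It is a proper
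subgroup which preserves every block. By minimality,
\[ |K_\Delta|\le\Phi(K_\Delta)\le\Phi(G)\,\phi(b)^r/\phi(rb). \]
Hence
\[ |G/K_\Delta|>\frac{\phi(rb)}{\phi(b)^r}=m^{r-1}\,2^{\sqrt b\,(r-\sqrt r)}. \]
Since $m^{r-1}\ge4^r$, the group $G/K_\Delta$ contains $\Alt(r)$. Since
$|G/K_\Delta|\le r!\le r^{r-1}$, we get $r>m$ and
$\sqrt b\,(r-\sqrt r)<r\log(r/16)$. Write $r=16y^2$ with $y>1$. As
$r-\sqrt r>3r/4$, it follows that $\sqrt b<\frac83\log y<2y$. So $b<r/4$.

\st\emph{Step 2: the orbits can be aligned or ignored.}
Choose an orbit for which $r=r_\Delta$ is largest, and let $K$ be its kernel. Call
a non-trivial orbit $\Delta$ \emph{linked} if $K_\Delta=K$. For a linked orbit,
$G/K$ is an alternating or symmetric group of degree $r_\Delta$ and also of degree
$r$. So $r_\Delta=r$, and the two actions are equivalent. Number the blocks of each
linked orbit by $1,\dots,r$ so that $G$ permutes the numbers in the same way in all
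of them. Let $R_i$ be the union of the blocks with number $i$.

If $\Delta$ is not linked, then $K_\Delta\not\subseteq K$. Otherwise $K/K_\Delta$
would be a non-trivial normal subgroup of $G/K_\Delta$, giving $|G/K|\le2$. So the
image of $K_\Delta$ in $G/K$ contains $\Alt(r)$. If two normal subgroups have this
property, so does their intersection, because it contains their commutator.
Therefore the subgroup $N$ of the elements of $G$ which preserve every block of
every unlinked orbit induces at least $\Alt(r)$ on $R_1,\dots,R_r$.

\st\emph{Step 3: construction of the rows.}
By Bertrand's postulate there is a prime $\ell$ with $r/4<\ell\le r/2$. It is odd.
Every $\ell$-cycle $\pi$ on $\{1,\dots,r\}$ is induced by an element of $N$, and,
on passing to a suitable power, by one whose order is a power of $\ell$. All blocks
have fewer than $\ell$ points, so this element fixes pointwise every block that it
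preserves. It therefore moves exactly the points of those $R_i$ for which $\pi$
moves $i$.

For each $i\ge1$ with $2i+1\le r$, take $\ell$-cycles $\pi,\pi'$ which have only the
point $1$ in common, with $\pi(1)=2i$ and $\pi'(1)=2i+1$. This is possible since
$2\ell-1\le r$. Let $g_i,g_i'$ be the corresponding elements of $N$. Write
$R_1=\{c_{11},\dots,c_{1d}\}$, and put
\[ c_{2i,j}=g_i(c_{1j}),\qquad c_{2i+1,j}=g_i'(c_{1j}). \]
By (\ref{comm}), the commutator of $g_i$ and $g_i'$ acts on the first subscript as
the $3$-cycle $(1\ \ 2i\ \ 2i{+}1)$ and fixes all other objects. These $3$-cycles
generate the alternating group on at least $r-1\ge m$ rows.\qed
\end{proof}

\begin{proof}[of Lemma~\ref{small}]
Let $Z$ be the union of the classes of size at most $s$. Deal its elements, class
after class, cyclically into $s$ piles. The $i$-th pile has
$z_i\ge\lfloor z/s\rfloor$ elements, no two from the same class. Let $L$ be the
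product of the symmetric groups of the piles. Then $G\cap L$ contains no $3$-cycle.

Call $B\subseteq Z$ a \emph{base} if only the identity of $G\cap L$ fixes $B$
pointwise, and let $B$ be a minimal base. Then $Z\setminus B$ is a base too. If
not, some $g\in G\cap L$ moves only points of $B$, among them a point $x$. By
minimality, some $g'\in G\cap L$ moves $x$ and fixes the rest of $B$. By
(\ref{comm}), their commutator is a $3$-cycle, which is impossible.

So the pointwise stabilizers of $B$ and of $Z\setminus B$ in $L$ both meet $G$
trivially. Each has order at most the index of $G$. If $B$ has $a_i$ points in the
$i$-th pile, then
\[ 16^n\ \ge\ \prod_i a_i!\,(z_i-a_i)!\ \ge\ \prod_i\frac{z_i!}{2^{z_i}}\ \ge\
   \Bigl(\frac{\lfloor z/s\rfloor}{2e}\Bigr)^{z}. \]
If $s=o(n)$ and $z\ge\varepsilon n$ for a fixed $\varepsilon>0$, this inequality
fails for large $n$.\qed
\end{proof}

\end{document}
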